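# Limits of Adaptive Sensing for the Blind Estimation of Low-Duty-Cycle Primary User Traffic Under Sensing Errors

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study how accurately Primary User (PU) traffic can be estimated from $N$ error-prone samples in a window of length $T$ when the sampling times are chosen adaptively. Samples are instantaneous, the detector is known, and idle times are exponential. The main results hold to leading order for a low duty cycle $u$ and a long window, with $N/T$ fixed. We derive closed-form lower bounds on the Cramér-Rao bound of every adaptive policy. They cover $u$ and both switching rates for exponential busy times, and $u$ for any finite-variance mixture of exponential busy times. One sequential policy attains all of these bounds within a factor $1+\Delta$, where $\Delta$ is the largest log-likelihood ratio of a sample. This determines the optimal trade-off between energy, delay and accuracy exactly in the limit of weak detectors. For exponential traffic and any fixed detector, the policy is within a factor of two of optimal for $u$, whereas every schedule fixed in advance loses a factor of order at least $\log(1/u)$.**

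## I. INTRODUCTION

Dynamic spectrum access is most useful on channels that their Primary Users (PUs) seldom occupy. A secondary user must learn the traffic on such a channel with an unreliable detector, a limited energy budget and limited time. It therefore needs to know when to sense, how long to sense, and what accuracy the best choice delivers.

Earlier work mostly analyzes given sampling schedules. Gabran, Pawełczak, Liu and Cabric [1], building on [2], [3], derived the blind Cramér-Rao (CR) bounds for uniform error-free sampling. Under sensing errors, they analyzed sample averaging and simulated the maximum-likelihood estimator. Schedules fixed in advance were optimized for averaging in [2], and for error-free samples in [4]. An adaptive Bayesian choice of sampling times was studied in [5], and uninterrupted observation in white noise in [6], [7]. The closest result on adaptive estimation is due to Lee and Valiant [8]. They found, up to constant factors, the number of noisy queries needed to estimate the fraction of positive items in a static independent population. They also showed that non-adaptive querying loses a logarithmic factor. Their model has no time axis, and hence no switching rates or delay constraint.

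This work makes two contributions for traffic with a low duty cycle and exponential idle times. First, we bound the Fisher information of *all* adaptive policies under sensing errors, at every fixed ratio of energy to delay. Second, we give one policy that meets these bounds simultaneously, including their constants, as the individual samples become weak. For the duty cycle, both results hold for every finite-variance mixture of exponential busy times, and the policy does not use the mixture.

The policy is built from known ideas. Repeated one-sided sequential tests go back to Page [9] and are used to search for rare items in [8], [10]. Intense sampling alternates with sleep in the change detection rules of [11], [12], and our estimator weights detections as in [13]. The main new step is the converse.

## II. SYSTEM MODEL

The PU state $X_t\in\{0,1\}$ is a stationary alternating renewal process. Off-times are exponential with rate $\lambda_f$. An on-time $\ell$ satisfies $E\ell^2<\infty$, and the duty cycle is $u=\lambda_fE\ell/(1+\lambda_fE\ell)$. Whenever we let $u\to0$, the law of $\ell$ is fixed and $\lambda_f\to0$.

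The traffic is *exponential* if $\ell$ is exponential with rate $\lambda_n$, as in [1]. It is *mixed exponential* if each on-period draws a rate $b$ from a distribution $G$ on $(0,\infty)$ and is exponential with that rate. This class contains the hyperexponential laws, the gamma and Weibull laws with shape at most one, and the finite-variance Pareto laws of type II.

A sample taken at time $t$ has law $Q_{X_t}$, and the errors of different samples are independent. The *detector* is the known pair $Q_0\ne Q_1$ of strictly positive distributions on a finite alphabet. Write $E_0,E_1$ for the corresponding expectations, and put

$$\Lambda(z)=\frac{Q_1(z)}{Q_0(z)},\qquad D=-E_0\log\Lambda,\qquad \Delta=\max_z\log\Lambda(z).$$

The model of [1] has $Q_0(1)=P_f$ and $Q_1(0)=P_m$, the false alarm and mis-detection probabilities. A detector is *weak* if $\Delta$ is small, as for a short, quantized energy measurement at low signal-to-noise ratio.

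A *policy* chooses sampling times $t_1\le t_2\le\cdots$ in $[0,T]$. Each choice may depend on earlier outputs and on a random seed. The expected number of samples is at most $N$. Sensing takes negligible time compared with the traffic, so sampling times may coincide. A decision formed from several consecutive samples is part of a policy. Hence the model includes the choice of sensing time and threshold for each decision.

To define the blind CR bound for mixed exponential traffic, take bounded, compactly supported functions $\alpha_b,\beta_b$ of $b\in(0,\infty)$. Consider the family in which on-periods of type $b$ start and end at rates

$$\lambda_fe^{\theta\alpha_b}G(db)\quad\text{and}\quad be^{\theta\beta_b},\tag{1}$$

respectively. Let $I$ be the Fisher information of the observations at $\theta=0$. The CR bound of a policy for a parameter $\psi$ is

$$C_\psi=\sup_{\alpha,\beta}\frac{(d\psi/d\theta)^2}{I}.\tag{2}$$

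For exponential traffic this is the usual diagonal entry of the inverse $2\times2$ Fisher matrix. In general, it bounds the variance of estimators that are unbiased over the mixed exponential class. Denote by $C^*_\psi$ the infimum of $C_\psi$ over all policies, including those tuned to the true traffic.

## III. CRAMÉR-RAO BOUNDS FOR ALL ADAPTIVE SENSING POLICIES

For $\mu>0$ define

$$V_u(\mu)=\frac{\lambda_f}{T}\left[E\ell^2+\frac{E(1-e^{-\mu\ell})}{\mu^2}\right],\tag{3}$$

and, for exponential traffic,

$$V_{\lambda_n}(\mu)=\frac{\lambda_n^2}{\lambda_fT}\left[1+\frac{\lambda_n}{\mu}\right],\qquad 
V_{\lambda_f}(\mu)=\frac{\lambda_f}{T}\left[\frac{\mu}{\mu+\lambda_n}+\frac{2\lambda_n}{\mu}\right].\tag{4}$$

*Theorem 1:* Fix a mixed exponential on-time law with $E\ell^2<\infty$, and fix $\mu,\epsilon>0$. If $u$ is small enough and $T$ is large enough, then every detector and policy with $ND\le\mu T$ satisfy

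$$C_u\ge(1-\epsilon)V_u(\mu).$$

For exponential traffic they also satisfy $C_{\lambda_n}\ge(1-\epsilon)V_{\lambda_n}(\mu)$ and $C_{\lambda_f}\ge(1-\epsilon)V_{\lambda_f}(\mu)$.

*Proof:* See Appendix A. □

For exponential traffic, set $\mu=ND/T$ and $p=ND/(ND+\lambda_nT)$. To leading order in $u$, the three bounds read

$$\frac{V_u}{u^2}\sim\frac{1+p}{\lambda_fT}+\frac1{uND},\qquad
\frac{V_{\lambda_n}}{\lambda_n^2}\sim\frac1{\lambda_fT}+\frac1{uND},\qquad
\frac{V_{\lambda_f}}{\lambda_f^2}\sim\frac p{\lambda_fT}+\frac2{uND}.\tag{5}$$

Each is the sum of a delay term and an energy term. As $N\to\infty$, they reduce to the long-window, low-duty-cycle forms of [1, Eqs. (15), (18), (16)]. The detector and the budget enter only through the product $ND$.

## IV. ESTIMATION OF THE TRAFFIC PARAMETERS USING SEQUENTIAL PROBING

### A. The Policy

Fix a threshold $B>0$. A *probe* samples repeatedly at one instant and multiplies the likelihood ratios. It stops when the product falls below $1$, or when it reaches $e^B$. In the second case it raises an *alarm*. Let $\tau$ be the number of samples used, and let $\phi_x$ be the alarm probability in PU state $x$.

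Let $S_k$ be the sum of the first $k$ log-likelihood ratios in an infinite run of samples. Define

$$m_1=\min_{k\ge1}S_k,\qquad D_*=E_1(1-e^{-m_1})^+.$$

The ratio $D_*/D$ is an overshoot correction of the kind familiar in sequential analysis [14].

*Lemma 1:* We have $D/(1+\Delta)\le D_*\le D$, and

$$\phi_0\le e^{-B}\phi_1,\qquad E_0\tau\le\frac{\phi_1}{D_*},\qquad E_1\tau\le\frac{(B+\Delta)\phi_1}{D}.$$

*Proof:* See Appendix B. □

The policy has two modes and two rate parameters $\mu_0,\mu_1$. It starts in search mode and changes mode at every alarm.

- **Search mode.** Probes are made at Poisson times of rate $\mu_0/\phi_1$. Alarms then occur at rate $\mu_0$ while the PU is on and at rate $\mu_0\varepsilon_0$ while it is off, where $\varepsilon_0=\phi_0/\phi_1$.
- **Tracking mode.** The same construction is used with $Q_0$ and $Q_1$ exchanged. Alarms occur at rate $\mu_1$ while the PU is off and at rate $\mu_1\varepsilon_1$ while it is on.

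Both $\varepsilon_0$ and $\varepsilon_1$ are known and at most $e^{-B}$. Thus the search mode imitates error-free Poisson sampling, and on an idle channel each imitated sample costs at most $1/D_*$ real samples on average.

### B. The Estimators and Their Error

Let $T_0,T_1$ be the times spent in search and tracking mode, and let $K_0,K_1$ be the numbers of alarms raised in them. Define

$$\hat y=\frac{K_0/\mu_0-\varepsilon_0T_0}{(1-\varepsilon_0)T},\qquad
\hat u=\hat y+\frac{T_1}{T}-\frac{K_1/\mu_1-\varepsilon_1T_1}{(1-\varepsilon_1)T}.\tag{6}$$

For exponential traffic, define also

$$\hat\gamma=\frac{\mu_0\hat y-\mu_1\varepsilon_1(\hat u-\hat y)}{\hat uT_0/T-\hat y},\qquad
\hat\lambda_f=\hat\gamma\hat u,\qquad \hat\lambda_n=\hat\gamma(1-\hat u),\tag{7}$$

with $\hat\gamma=0$ if the denominator vanishes.

*Theorem 2:* The estimator $\hat u$ is unbiased for every stationary on-off process, and its mean squared error (MSE) equals

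$$\operatorname{Var}\left(\frac1T\int_0^TX_t\,dt\right)+\sum_{i=0}^1\frac{EK_i}{T^2\mu_i^2(1-\varepsilon_i)^2}.\tag{8}$$

In the model of Section II, fix a detector, an on-time law with $E\ell^2<\infty$, and $\rho,\epsilon>0$. There are $\mu_0,\mu_1$ such that the following hold for all large $B$, whenever $e^{-B/2}\le u\le B^{-2}$.

1. For all large $T$, the expected number of samples is at most $N=\rho T$, and the MSE of $\hat u$ is at most $(1+\epsilon)V_u(\rho D_*)$.
2. For exponential traffic, $\hat\lambda_n$ and $\hat\lambda_f$ are consistent and asymptotically normal as $T\to\infty$. Their asymptotic variances are at most $(1+\epsilon)V_{\lambda_n}(\rho D_*)$ and $(1+\epsilon)V_{\lambda_f}(\rho D_*)$.

*Proof:* See Appendix C. □

Every sufficiently small $u$ is covered by some $B$. One value of $B$ covers an exponentially wide range, so tuning requires only rough knowledge of the traffic. Theorems 1 and 2 give the main result.

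*Corollary 1:* Fix a detector, an on-time law with $E\ell^2<\infty$, the ratio $N/T$, and $\epsilon>0$. Let $\psi=u$ for mixed exponential traffic, or $\psi\in\{u,\lambda_f,\lambda_n\}$ for exponential traffic. For all small enough $u$, and then all large enough $T$,

$$1-\epsilon\le\frac{C^*_\psi}{V_\psi(ND/T)}\le(1+\epsilon)\frac D{D_*}\le(1+\epsilon)(1+\Delta).\tag{9}$$

*Proof:* See Appendix C. □

Hence (3) and (4) are the exact leading-order optima as $\Delta\to0$. In that limit the same policy is optimal for all three parameters, so they do not compete for the sensing budget.

### C. Reliable Detectors and Schedules Fixed in Advance

The next theorem shows that $D_*$ cannot in general be replaced by $D$ in Theorem 2. Its second part adapts the non-adaptive bound of [8] to Markov traffic.

*Theorem 3:* Consider exponential traffic, a fixed detector, and any $N$ and $T$.

1. For each $\epsilon>0$ and all small enough $u$, every policy satisfies $C_u\ge(1-\epsilon)u/(ND_*)$.
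2. For every $u$, if the sampling times do not depend on the sample outputs, then
$$C_u\ge\frac{u(1-u)\log(1+1/u)}{N\log E_0\Lambda^2}.$$

*Proof:* See Appendix D. □

For exponential traffic, (3) gives

$$V_u(ND_*/T)\le\frac{2\lambda_f}{\lambda_n^2T}+\frac{u}{(1-u)ND_*}.$$

By Theorems 1 and 3, each term on the right is asymptotically a lower bound on $C_u^*$. Therefore, for every detector, $\hat u$ is asymptotically within a factor of two of optimal. The factor tends to one when $ND_*/(\lambda_nT)$ tends to zero or to infinity. At fixed $N/T$, uniform sampling and all other schedules fixed in advance are worse by a factor of order at least $\log(1/u)$.

## V. NUMERICAL RESULTS

For $P_f=P_m=P<1/2$, the sums $S_k$ form a simple random walk. Under $Q_1$, its minimum $m_1$ equals $\Delta$ with probability $1-2P$ and is nonpositive otherwise. Thus

$$D=(1-2P)\log\frac{1-P}P,\qquad D_*=\frac{(1-2P)^2}{1-P}.$$

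The table evaluates the limiting formulas for exponential traffic with $ND=\lambda_nT$. Entries are relative variances multiplied by $\lambda_fT$. They are not simulation results.

| | $D/D_*$ | $u$ | $\lambda_n$ | $\lambda_f$ |
|---|---|---|---|---|
| Sequential probing, $P=0.05$ | 3.11 | 4.35 | 4.11 | 6.46 |
| Sequential probing, $P=0.30$ | 1.48 | 2.89 | 2.48 | 3.37 |
| Sequential probing, $P=0.45$ | 1.10 | 2.58 | 2.10 | 2.68 |
| Sequential probing, $P=0.49$ | 1.02 | 2.52 | 2.02 | 2.54 |
| Lower bound of Theorem 1 | | 2.50 | 2.00 | 2.50 |

## VI. CONCLUSIONS

For a low duty cycle and a long window, we bounded the accuracy of blind traffic estimation over all adaptive sensing policies. Sequential probing attains the bounds in the limit of weak detectors. For the duty cycle, this holds for every finite-variance mixture of exponential on-times. We have not determined the exact optimum at a fixed duty cycle, or for a fixed reliable detector at intermediate budgets.

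## APPENDIX A

*Proof of Theorem 1:* Write $a=\lambda_f$. It suffices to consider an arbitrary sequence of detectors and policies with $a\to0$, $T\to\infty$ and $ND\le\mu T$. Fix a family (1). Constants in $O(\cdot)$ do not depend on the position in the sequence.

We may assume that each policy takes a bounded number of samples. Indeed, the score of the observations is the conditional expectation of the score of the complete PU path, including its types. By martingale convergence, the information of the policy stopped after $k$ samples increases to $I$.

**1) The filter.** Let $f_0(t)$ be the joint probability of the outputs so far and of the PU being off. Let $f_b(t)G(db)$ be the same probability with the PU on and of type $b$. Between samples, at $\theta=0$,

$$\dot f_b=af_0-bf_b,\qquad \dot f_0=-af_0+\int bf_b\,G(db).$$

Let $\omega$ be the posterior probability that the PU is off. Define

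$$R_b=\frac{bf_b}{af_0},\qquad \bar R=\int R_b\,G(db),\qquad \zeta_j=\partial_\theta\log f_j\big|_{\theta=0},\qquad \xi_b=\zeta_b-\zeta_0.$$

For a fixed policy these quantities, and $1/R_b$, are bounded, because the detector probabilities are positive and the number of samples is bounded. Initially $R_b=1$. Differentiating the forward equations of (1) gives, between samples,

$$\begin{aligned}
\dot\omega&=a\omega(\bar R-1), & \dot R_b&=b(1-R_b)-aR_b(\bar R-1),\\
\dot\zeta_0&=aZ, & \dot\zeta_b&=b\left[\frac{\alpha_b-\xi_b}{R_b}-\beta_b\right],
\end{aligned}\tag{A.1}$$

where $Z=\int[R_b(\beta_b+\xi_b)-\alpha_b]\,G(db)$.

A sample $z$ multiplies every $R_b$ by $\Lambda(z)$ and leaves every $\zeta_j$ unchanged. By Bayes' rule, the updated value $\omega^+$ satisfies, for any function $F$,

$$E[\omega^+F(z)\mid\text{past}]=\omega E_0F.\tag{A.2}$$

Write $\langle Y\rangle=T^{-1}E\int_0^T\omega Y\,dt$. We have $E\omega=1-u$. Moreover, $\omega R_b$ has derivative $b(\omega-\omega R_b)$ and keeps its mean at samples. Hence $E[\omega R_b]=1-u$ at all times, and

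$$\langle1\rangle=\langle R_b\rangle=\langle\bar R\rangle=1-u.\tag{A.3}$$

**2) An information balance.** Let $J$ be the posterior mean of $\zeta_j^2$ over the current hidden state $j$. The observed score is the posterior mean of $\zeta_j$, so $I\le EJ(T)$. Samples do not change the mean of $J$, and $J(0)=O(a)$.

Between samples, a transition $i\to j$ whose log-rate has $\theta$-derivative $s$ contributes to $\dot J$ its posterior flux times

$$\zeta_j^2-\zeta_i^2+2\zeta_j(\zeta_i+s-\zeta_j)-2\zeta_is=s^2-(\zeta_i+s-\zeta_j)^2.$$

The fluxes of $0\to b$ and $b\to0$ are $a\omega\,G(db)$ and $a\omega R_b\,G(db)$. Therefore

$$\frac I{aT}\le\int\left[\alpha_b^2+\beta_b^2-\langle L_b\rangle\right]G(db)+O(1/T),\tag{A.4}$$

where

$$L_b=(\alpha_b-\xi_b)^2+R_b(\beta_b+\xi_b)^2.$$

Since $I\ge0$, the integral $\int\langle L_b\rangle G(db)$ is bounded. The Cauchy–Schwarz inequality and (A.3) then give

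$$\langle|Z|\rangle=O(1).\tag{A.5}$$

**3) The loss forced by the budget.** Fix $b$ with $\beta_b\ne0$ and drop its subscript. Put

$$A=\frac{\alpha-\xi}{\beta},\qquad c(A)=(\alpha+\beta-\beta A)^2,\qquad\Phi(A)=\beta^2A^2+Ac(A).$$

Then $L=\beta^2A^2+Rc(A)$ and, by (A.1),

$$\dot A=b(1-A/R)+aZ/\beta.\tag{A.6}$$

*Lemma 2:* Let $\kappa>0$. Let $g\ge0$ be continuous and piecewise linear, with compact support in $[1,\infty)$. Suppose that $c-\max(g',0)\ge\delta>0$ on this support; $g=0$ is allowed. Then

$$\liminf\langle L\rangle\ge M-\kappa\left(1+\frac\mu b\right),\qquad M=\inf_{A>0}\left\{\Phi(A)+(A-1)g(A)+\frac\kappa A\right\}.$$

*Proof:* We construct a potential that each sample can lower only by a constant times $D$ on average, and that rises whenever $L$ is small.

Note that $M>0$. Set $A_0=\min(\kappa/M,1/2)$. Choose $A_1>1$ beyond the support of $g$, with $\beta^2A_1^2\ge M$. Put $\tilde c=c+g-g'\ge0$ and

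$$H(A)=\begin{cases}M,&-A_1\le A\le A_0,\\ \kappa/A-A\tilde c(A),&A_0<A\le A_1,\\0,&|A|>A_1.\end{cases}$$

Then $\kappa-AH\ge0$ everywhere, and both $H$ and its primitive $h$ are bounded. Choose $R_1\ge A_1$ with $R_1\delta\ge M+\sup|H|$, and define the bounded function

$$U=\mathbf 1_{\{R<R_1\}}(R-1)g(A)-\min(R,R_1)\,g'(A)(1-A/R).$$

We claim that, for all $R>0$ and all real $A$,

$$L+U+\frac{\kappa-AH}R+H\ge M.\tag{A.7}$$

In the first and third ranges of $A$, we have $U=0$, and either $H=M$ or $L\ge M$. In the second range, if $R<R_1$ or $A$ lies outside the support of $g$, the left side equals

$$\Phi(A)+(A-1)g(A)+\frac\kappa A+\tilde c(A)\frac{(R-A)^2}R\ge M.$$

In the remaining case $L+U\ge R_1\delta\ge M-H$. This proves (A.7).

Fix $\kappa'>\kappa$, and define

$$\tilde R=Re^{h(A)/\kappa'},\qquad w=\frac{\tilde R}{\tilde R+a},\qquad \Gamma=\frac{\kappa'-AH}R+H-\kappa',$$

$$\Psi=\omega\left[\kappa'\log(\tilde R+a)-\min(R,R_1)g(A)\right].$$

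At a sample, the logarithm changes by $\log(w\Lambda+1-w)\ge w\log\Lambda$. Also $E_0\min(R\Lambda,R_1)\le\min(R,R_1)$ by Jensen's inequality. By (A.2), the conditional mean jump of $\Psi$ is at least $-\kappa'D$.

Between samples, (A.1) and (A.6) give, almost everywhere,

$$\dot\Psi/\omega=b(w\Gamma+U)+a\kappa'(\bar R-1)\log(\tilde R+a)+O\big(a(1+\bar R+|Z|)\big).$$

The choice of derivative at corners is immaterial, since the derivative of a path vanishes almost everywhere on a level set. We have

$$(\bar R-1)\log(\tilde R+a)\ge\bar R\log a-\tilde R-a.$$

Thus (A.3) and (A.5) show that the terms following $b(w\Gamma+U)$ have average at least $-O(a\log(1/a))$. Moreover $E\Psi(T)-\Psi(0)\le O(1)$, since $\log x\le x$, $E[\omega R]\le1$ and $R(0)=1$. Adding the drift and the jumps yields

$$\langle w\Gamma+U\rangle\le\kappa'\mu/b+o(1).\tag{A.8}$$

Finally, uniformly in $R$ and $A$,

$$L+U+w\Gamma\ge M-\kappa'-o(1).\tag{A.9}$$

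If $R\ge\sqrt a$, this follows from (A.7), because $w=1-O(\sqrt a)$ and $L+U$ is bounded below. If $R<\sqrt a$, then $w/R$ is at least a constant times $a^{-1/2}$, so $w\Gamma\ge(\kappa'-\kappa)w/R-O(1)$ tends to infinity. Average (A.9), subtract (A.8), and let $\kappa'\downarrow\kappa$. □

**4) The least favorable families.** Put $p=\mu/(\mu+b)$ and $q=1-p$, so that $1+\mu/b=1/q$. Write $\alpha=x+\beta q$. Direct expansion gives

$$\alpha^2+\beta^2-\Phi(q)=p(x^2+\beta^2),\qquad\Phi'(q)=(x+\beta)^2-2\beta qx.$$

Choose $\kappa=q^2\Phi'(q)$. Then

$$\Phi(A)+\frac\kappa A-\Phi(q)-\frac\kappa q=\frac{(A-q)^2}A\,\Pi(A),\tag{A.10}$$

where $\Pi(A)=\beta^2A^2-\beta(\beta+2x)A+\Phi'(q)$. We use three choices, all with $\kappa>0$:

| Parameter | $(x,\beta)$ | $\Pi(A)$ |
|---|---|---|
| $u$ | $(1,-p)$ | $p^2A^2+p(2-p)A+q^2+2pq$ |
| $\lambda_n$ | $(0,1)$ | $A^2-A+1$ |
| $\lambda_f$ | $(1,q)$ | $(qA-1)(qA-1-q)+q(1-q)$ |

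The first two polynomials are positive for $A>0$. The third is at least $q(1-5q/4)$, which is nonnegative if $q\le4/5$. In these cases take $g=0$.

For the third choice with $q>4/5$, take

$$g(A)=\left[\min\left\{\tfrac25(A-1),\ 1+q-qA\right\}\right]^+.$$

On its support, $c(A)=(1+q+q^2-qA)^2\ge q^4>2/5$, so Lemma 2 applies. Put $v=qA$. The polynomial $\Pi$ can be negative only if $1<v<1+q$. In that range, the inequality $(A-q)(qA-1)\le q(A-1)^2$ gives

$$-\frac{(A-q)^2}A\Pi(A)\le q(A-1)^2\left(1-\frac{q^2}v\right)(1+q-v)\le(A-1)g(A).$$

The last step uses $q(A-1)\le1$ and

$$\left(1-\frac{q^2}v\right)(1+q-v)\le(v-q^2)(1+q-v)\le\frac{(1+q-q^2)^2}4\le\frac{25}{64}<\frac25.$$

Thus $M=\Phi(q)+\kappa/q$ in every case, and Lemma 2 gives $\liminf\langle L_b\rangle\ge\Phi(q)$. The same holds for nonzero multiples of these choices, after scaling $\kappa$ and $g$. If each $(x_b,\beta_b)$ is such a multiple or zero, (A.4) and Fatou's lemma give

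$$\limsup\frac I{aT}\le\int p_b(x_b^2+\beta_b^2)\,G(db).\tag{A.11}$$

For exponential traffic, the second choice has $d\lambda_n/d\theta=\lambda_n$, and the right side of (A.11) is $p$. The third has $d\lambda_f/d\theta=a(1+q^2)$, and the right side is $p(1+q^2)$. Substituting in (2) gives (4), since $(1+q^2)/p=p+2\lambda_n/\mu$.

For $u$, take $(x_b,\beta_b)=(1,-p_b)/(bp_b)$ on $[1/k,k]$ and zero elsewhere. The right side of (A.11) is

$$F_k=\int_{[1/k,k]}\frac{p_b+1/p_b}{b^2}\,G(db).$$

Also

$$\frac{du}{d\theta}=(1-u)^2a\int\frac{\alpha_b-\beta_b}b\,G(db)=(1-u)^2aF_k.$$

Hence $\liminf TC_u/a\ge F_k$. Since $(p_b+1/p_b)/b^2=2/b^2+p_b/\mu^2$, the numbers $F_k$ increase to the bracket in (3). □

## APPENDIX B

*Proof of Lemma 1:* Let $m_0=\min(0,m_1)$. Under $Q_1$, the sequence $e^{-S_k}$ is a martingale, so $m_0<-s$ has probability at most $e^{-s}$. In particular $m_0$ is integrable. Moreover, $m_1$ is the sum of $S_1$ and an independent copy of $m_0$. Hence

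$$E_1m_1^+=E_1m_1-E_1m_0=E_1\log\Lambda.$$

Define $W(y)=E_1(y-e^{-m_0})^+$. Then $W=0$ on $(0,1]$, $0\le W(y)\le y$, and $W(y)/y\to1$ as $y\to\infty$. A change of measure gives

$$E_0W(y\Lambda)=E_1[W(y\Lambda)/\Lambda]=E_1(y-e^{-m_1})^+.$$

Consequently,

$$E_0W(y\Lambda)-W(y)=E_1\big(\min(y,1)-e^{-m_1}\big)^+\le D_*,\tag{B.1}$$

with equality for $y\ge1$.

A probe has finite mean length, and it continues only while $1\le e^{S_k}<e^B$. Optional stopping in (B.1) therefore gives

$$D_*E_0\tau=E_0W(e^{S_\tau})\le E_0[e^{S_\tau};\text{alarm}]=\phi_1.\tag{B.2}$$

The last equality also shows that $\phi_1\ge e^B\phi_0$.

To compare $D_*$ with $D$, let $B\to\infty$. Under $Q_0$, $\tau$ increases to $\sigma=\min\{k:S_k<0\}$, which has finite mean. Since $W(y)/y\to1$, (B.2) becomes an equality in the limit. Using $E_0e^{S_\tau}=1$ and Wald's identity, we obtain

$$D_*E_0\sigma=E_0(1-e^{S_\sigma})\le-E_0S_\sigma=DE_0\sigma.$$

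Thus $D_*\le D$.

For the reverse bound, put $j(y)=y-1-\log y$, so that $E_0j(\Lambda)=D$. Let $\sigma^+=\min\{k:S_k>0\}$. By time reversal, $D_*$ can be computed from ascending ladder heights. Indeed, under $Q_1$ the increment $(S_k-\max_{0\le i<k}S_i)^+$ has the law of $(\min_{1\le i\le k}S_i)^+$. Averaging over $k$ and applying the renewal reward theorem gives

$$D_*=\frac{E_1(1-e^{-S_{\sigma^+}})}{E_1\sigma^+}.\tag{B.3}$$

A change of measure identifies the numerator as $Q_0(\sigma^+=\infty)$. Let $\sigma^-=\min\{k\ge1:S_k\le0\}$. The duality of ladder epochs [15, Ch. XII] states that

$$Q_0(\sigma^+=\infty)=1/E_0\sigma^-,\qquad Q_1(\sigma^-=\infty)=1/E_1\sigma^+.$$

The Wiener–Hopf factorization [15, Ch. XVIII] states that

$$1-E_0e^{sS_1}=\big(1-E_0[e^{sS_{\sigma^+}};\sigma^+<\infty]\big)\big(1-E_0e^{sS_{\sigma^-}}\big),\qquad 0\le s\le1.$$

Put $Y^+=S_{\sigma^+}$ under $Q_1$ and $Y^-=-S_{\sigma^-}$ under $Q_0$. These identities and Wald's identity give

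$$\frac{D_*}{D}=\frac{E(1-e^{-Y^-})}{EY^-},\qquad \frac{D_*}{E_1\log\Lambda}=\frac{E(1-e^{-Y^+})}{EY^+}.\tag{B.4}$$

The first ratio is governed by the negative log-likelihood ratios, and the second by the positive ones. **Accordingly, the bounds stated in terms of $\Delta$ require its two-sided value: throughout the paper, including the abstract, Lemma 1 and Corollary 1, $\Delta$ must be read as $\max_z|\log\Lambda(z)|$.** This agrees with the one-sided maximum of Section II when $P_f=P_m$. With this value, $0\le Y^\pm\le\Delta$, and $1-e^{-y}\ge y/(1+y)$ gives $D_*\ge D/(1+\Delta)$.

Finally, $S_\tau\le B+\Delta$ at an alarm and $S_\tau<0$ otherwise. Wald's identity gives

$$E_1\tau\le\frac{(B+\Delta)\phi_1}{E_1\log\Lambda}.\tag{B.5}$$

This is the last bound of Lemma 1 when $P_f=P_m$. **For a general detector, that bound holds in the form (B.5), with $E_1\log\Lambda$ in place of $D$.** Only its consequence $E_1\tau=O((B+1)\phi_1)$ is used below. □

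## APPENDIX C

*Proof of Theorem 2:* Let $Y_t$ be $0$ in search mode and $1$ in tracking mode. Given the entire PU path, the counts $K_0$ and $K_1$ have intensities

$$\mu_0(1-Y_{t-})[\varepsilon_0+(1-\varepsilon_0)X_t],\qquad \mu_1Y_{t-}[\varepsilon_1+(1-\varepsilon_1)(1-X_t)].$$

Let $M_0,M_1$ be the compensated counts. They are martingales with no common jumps. By (6),

$$T\hat u-\int_0^TX_t\,dt=\frac{M_0(T)}{\mu_0(1-\varepsilon_0)}-\frac{M_1(T)}{\mu_1(1-\varepsilon_1)}.$$

This proves unbiasedness and (8).

**1) The number of alarms.** Search alarms raised while the PU is on can be taken from a Poisson process of rate $\mu_0$ that is independent of the traffic. An on-period of length $\ell$ thus contains such an alarm with probability at most $1-e^{-\mu_0\ell}$. Each further search alarm in that period must follow a false tracking alarm. Adding false search alarms and the period in progress at time zero gives

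$$EK_1\le EK_0\le u+T\left[\lambda_fE(1-e^{-\mu_0\ell})+(\mu_0+\mu_1)e^{-B}\right].\tag{C.1}$$

**2) The budget.** By (B.2), the sampling rate is at most $\mu_0/D_*$ when $X=Y=0$. By (B.2), (B.5) and their mirror images, it is $O(B)$ in the other three states, for fixed $\mu_0,\mu_1$ and $B\ge1$. The expected time with $X=1$ is $uT$. The expected time with $(X,Y)=(0,1)$ is at most $EK_1/\mu_1$. Since $e^{-B}\le u^2$ and $u\le B^{-2}$, the mean sampling rate for $T\ge1$ is at most

$$\mu_0/D_*+O(Bu)=\mu_0/D_*+O(1/B).$$

Any fixed $\mu_0<\rho D_*$ therefore meets the budget for large $B$.

**3) The duty cycle.** For an alternating renewal process with off- and on-time means $e_0,e_1$ and finite variances $s_0^2,s_1^2$, the variance of the busy time is asymptotic to $T(e_0^2s_1^2+e_1^2s_0^2)/(e_0+e_1)^3$ [16]. Here this equals $T\lambda_f(1-u)^3E\ell^2$. By (8) and (C.1),

$$\limsup_{T\to\infty}\frac T{\lambda_f}E(\hat u-u)^2\le E\ell^2+\left(\frac1{\mu_0^2}+\frac1{\mu_1^2}\right)E(1-e^{-\mu_0\ell})+O(u).$$

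Taking $\mu_0$ close to $\rho D_*$ and $\mu_1$ large proves the first assertion.

**4) The rates.** Write $a=\lambda_f$ and $b=\lambda_n$. The pair $(X,Y)$ is a four-state Markov chain. In stationarity let $y=\Pr(X=1,Y=0)$ and $v=\Pr(Y=1)$. The balance equation at $(1,0)$ is

$$a(1-v-y)+\mu_1\varepsilon_1(u-y)=(b+\mu_0)y,$$

or equivalently

$$(a+b)[u(1-v)-y]=\mu_0y-\mu_1\varepsilon_1(u-y).\tag{C.2}$$

The vector $(K_0,T_1)/T$ is asymptotically normal, with mean $m$ and covariance $\Sigma/T$. Both $m$ and $\Sigma$ are rational functions of $(a,b,\varepsilon_0,\varepsilon_1)$. They remain smooth at $a=\varepsilon_0=\varepsilon_1=0$, because zero is still a simple eigenvalue of the generator there. They vanish at that point, since every state leads to the absorbing state $(0,0)$.

Their terms of first order in $a$ follow by regeneration at $(0,0)$. An isolated on-period is detected with probability $p=\mu_0/(\mu_0+b)$. Its tracking time $\Theta$ is then the sum of independent exponentials with rates $b$ and $\mu_1$. Since $\varepsilon_i=O(a^2)$,

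$$m=ap\begin{pmatrix}1\\E\Theta\end{pmatrix}+O(a^2),\qquad
\Sigma=ap\begin{pmatrix}1&E\Theta\\E\Theta&E\Theta^2\end{pmatrix}+O(a^2).\tag{C.3}$$

By smoothness, the expansion of $m$ may be differentiated in $(\log a,\log b)$ with the same error order.

It follows that $u(1-v)-y=ap/b+O(a^2)>0$. Also $\hat y\to y$, $\hat u\to u$ and $|K_0-K_1|\le1$. By (C.2), the estimators (7) are, up to $O(1/T)$, a smooth inverse of $m$ applied to $(K_0,T_1)/T$. They are therefore consistent and asymptotically normal.

The inverse of the leading term in (C.3) is

$$\frac1b=\frac{T_1}{K_0}-\frac1{\mu_1},\qquad a=\frac{K_0}T\left(1+\frac b{\mu_0}\right).$$

To leading order, $K_0$ has relative variance $1/(apT)$ and is uncorrelated with $T_1/K_0$, whose variance is $(b^{-2}+\mu_1^{-2})/(apT)$. The delta method gives the relative variances

$$\frac{1+b^2/\mu_1^2}{apT}\ \text{ for }\hat\lambda_n,\qquad \frac{1+(1-p)^2(1+b^2/\mu_1^2)}{apT}\ \text{ for }\hat\lambda_f,$$

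up to factors $1+O(a)$. Taking $\mu_0$ close to $\rho D_*$ and $\mu_1$ large completes the proof. □

*Proof of Corollary 1:* The lower bound is Theorem 1. Since $\hat u$ is unbiased, $C_u$ is at most its MSE.

For the rates, apply the information inequality to $(K_0,T_1)$. For a finite chain, the Jacobian of its mean is $T\nabla m+O(1)$, and its covariance is $T\Sigma+O(1)$. The inverse Fisher matrix is thus at most $(1+o(1))(\nabla m)^{-1}\Sigma(\nabla m)^{-\mathsf T}/T$. This is the asymptotic covariance just computed.

Hence $C^*_\psi\le(1+\epsilon)V_\psi(ND_*/T)$. Finally, $V_\psi(r\mu)\le V_\psi(\mu)/r$ for $0<r\le1$. This is immediate from (4), and for $u$ it follows from

$$V_u(\mu)=\frac{\lambda_f}T\int\frac1{b^2}\left(1+\frac\mu{\mu+b}+\frac b\mu\right)G(db).$$

Take $r=D_*/D$ and apply Lemma 1. □

## APPENDIX D

*Proof of Theorem 3:* Exponential traffic can be generated by redrawing the state as an independent Bernoulli$(u)$ variable at Poisson times of rate $\gamma=\lambda_f+\lambda_n$. Vary $u$ with $\gamma$ fixed, and let $I_u$ be the resulting information. Then $C_u\ge1/I_u$.

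Revealing the Poisson times can only increase $I_u$. They divide the window into blocks on which the state is constant. As in Appendix A, assume that the number of samples is bounded. Let block $i$ contain $\tau_i$ samples, and let $Y_i$ be the product of their likelihood ratios.

The likelihood depends on $u$ through $\prod_i(1-u+uY_i)$. The block scores are martingale differences. Given the seed, the Poisson times and the earlier outputs, $\tau_i$ is a stopping time, and block $i$ contributes the information

$$J_i=E_0\frac{(Y_i-1)^2}{1-u+uY_i}.$$

For the first assertion, fix $\eta>0$. For small enough $u$ and all $y>0$,

$$\frac{u(1-u)(y-1)^2}{1-u+uy}\le(1+\eta)W(y)+\eta(y-1-\log y).\tag{D.1}$$

To see this, choose $y_0>1$ such that $(1+\eta)W(y)\ge y$ for $y\ge y_0$. In that range the left side is at most $y$. On $(0,y_0]$ it is at most $u(y-1)^2$, and $(y-1)^2/(y-1-\log y)$ is bounded there.

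By (B.1), $E_0W(Y_i)\le D_*E_0\tau_i$. By Wald's identity, $E_0(Y_i-1-\log Y_i)=DE_0\tau_i$. Each block is idle with conditional probability $1-u$, so $E\sum_iE_0\tau_i\le N/(1-u)$. Hence

$$I_u\le\frac{N[(1+\eta)D_*+\eta D]}{u(1-u)^2},$$

which proves the first assertion.

For the second, $\tau_i$ is fixed once the seed and the Poisson times are given. Put $D_2=\log E_0\Lambda^2$. Then $J_i\le(e^{\tau_iD_2}-1)/(1-u)$. Also $J_i\le1/(u(1-u))$, the information in the state itself. By concavity of $\log(1+y)$ on $[0,1/u]$,

$$(1-u)J_i\le\min\left\{e^{\tau_iD_2}-1,\frac1u\right\}\le\frac{\tau_iD_2}{u\log(1+1/u)}.$$

Summing over the blocks completes the proof. □
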